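# Optimal Regret with Zero Constraint Violation for Guided Decoding in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual guided decoding steers a masked diffusion model towards an additive target by biasing its logits. The known guarantee (Tomasi et al., 2026) permits a positive constraint violation, and its regret bound grows exponentially as that violation is reduced. We remove this trade-off without additional model evaluations. Under the same temporal-consistency assumption, we obtain zero violation and regret $O(LD^2)$, where $L$ is the sequence length and $D$ is the total logit drift. This is optimal for $D\le1$. We then compete with the true KL projection, which also accounts for the effect of each token on later predictions. For exact models of bounded total influence, we obtain zero violation and regret $O(\Delta^4/L^3)+o(1)$, where $\Delta$ is the gap between the target and the unconstrained mean. No single-pass decoder can improve the quartic term. At an additional cost of $O(\log L)$, every individual sample meets the target.

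## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024) write a sequence of length $L$ over $T$ unmasking steps. Applications often ask that a sum of per-token scores $b_{\ell j}$ reach a target $R$, at the smallest possible KL divergence from the model.

Tomasi et al. (2026) address this problem with a logit bias whose multiplier starts at $\lambda_T$ and follows mirror descent with step size $\eta$. They bound the expected violation by $O\big(\frac1\eta\log\frac{\eta+1}{b_{\max}-R/L}\big)$. When the logit increments have drift $\bar\mu$, variance $\sigma^2$ and covariance $\rho$, they bound the regret, with probability $1-\delta$, by

$$\frac{\lambda_T}{\eta}e^{\eta LT\max_{\ell,j}|b_{\ell j}-R/L|}+\bar\mu LT(T+1)+\sqrt{4(\sigma^2+LT\rho)(LT+L^2T^3)\log\tfrac{2LVT(VT+1)^L}{\delta}}.\tag{1}$$

This leaves two questions. Must a small violation be paid for with a large regret? And how close can a decoder come to the true KL projection? The benchmark in (1) treats the observed logits as constants, so it does not address the second question.

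We answer both with new decoders and matching lower bounds. **Quota decoding** divides the target among the positions after the first forward pass. **Front-loaded decoding** applies a strong bias until the model's own forecast of the score reaches $R$, and no bias afterwards.

| Benchmark | Decoder | Constraint holds | Regret | Lower bound |
|---|---|---|---|---|
| Hindsight, as in (1) | Quota | in expectation | $O(LD^2)$ | $\Omega(L\min\{D^2,1\})$ |
| KL projection | Front-loaded | in expectation | $O(\Delta^4/L^3+L^{-1/8})$ | $\Omega(\Delta^4/L^3)$ |
| KL projection | Front-loaded with tracking | on every sample | $O(\Delta^4/L^3+\log L)$ | $\Omega(\Delta^4/L^3+\log L)$ |

The assumptions and parameter ranges are given in Section 4.

## 2 Related Work

**Constrained discrete diffusion.** The closest work is Tomasi et al. (2026), whose formulation we adopt. AdaDual (Tan et al., 2026) solves a local KL projection under a prescribed budget, and the local step of quota decoding has the same form. Its total-variation bound retains an error term due to the budgets and a learned classifier. Dang and Ermon (2026) condition each step's factorised prediction on an automaton constraint. Thimmaiah et al. (2026) show that composing such steps introduces bias, and correct it with multiple particles. Our decoders use one trajectory and no auxiliary model.

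**Online allocation.** The multiplier update behind (1) comes from Balseiro et al. (2020). Jiang et al. (2020) derive per-period targets from a forecast, with regret of order the square root of the horizon plus the total forecast error. We borrow this idea. For the KL objective, we show that the square-root term disappears and the error enters quadratically.

**Tilts and pinnings.** Linear tilts are tractable for Gaussian diffusion, where they amount to shifting the denoiser's input (Moitra et al., 2026; McDonald and Bartlett, 2026). A masked denoiser accepts only pinned tokens. Front-loading is inspired by size-biasing a sum through one random coordinate (Goldstein and Rinott, 1996), and by the correspondence between external fields and random pinnings (Chen et al., 2021; Chen and Eldan, 2022). Our concentration lemma combines the coupling method (Chazottes et al., 2007) with random-order path counting (Nguyen and Onak, 2008).

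## 3 Notation & Preliminaries

The vocabulary $\mathcal V$ has $V$ tokens, and a *state* is a sequence $z\in(\mathcal V\cup\{\mathtt M\})^L$. One forward pass returns a strictly positive distribution $p_\ell(\cdot\mid z)$ for each masked position $\ell$. Generation begins with all positions masked.

**Assumption 1** (Markov property). *The law of the model's next state depends on the past only through the current state.*

**Assumption 2** (Absorbing state). *A revealed token is never changed.*

A decoder is *single-pass* if it respects Assumption 2 and evaluates the model only at its current state.

We use two standard facts. The first is the variational inequality

$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f.\tag{2}$$

The second is due to Csiszár (1975). If $\mu^*$ minimises $\mathrm{KL}(\cdot\|\nu)$ over a convex set containing $\mu$, then

$$\mathrm{KL}(\mu\|\nu)\ge \mathrm{KL}(\mu\|\mu^*)+\mathrm{KL}(\mu^*\|\nu).\tag{3}$$

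Lipschitz constants of functions on states refer to Hamming distance.

## 4 Method: Quota and Front-Loaded Denoising

**Constraints.** The score of a sequence is $S(x)=\sum_\ell b_{\ell,x_\ell}$. We assume that the target is feasible, that is, $R\le\max_xS(x)$. Following Tomasi et al., *zero violation* means $\mathbb E S\ge R$. Section 4.3 treats the stronger requirement $S\ge R$.

**Objective.** We consider two benchmarks. For the first, let $p^t_\ell$ be the prediction at step $t=T-1,\dots,0$, regarded as given. Let $a_\ell(t,j)$ be the probability that position $\ell$ receives token $j$ at step $t$, so that $\sum_{t,j}a_\ell(t,j)=1$. Up to sign and an additive constant, Problem (11)–(12) of Tomasi et al. is to minimise

$$\mathrm{Cost}(a)=\sum_{\ell,t,j}a_\ell(t,j)\log\frac{a_\ell(t,j)}{p^t_\ell(j)/T}\quad\text{subject to}\quad\sum_{\ell,t,j}b_{\ell j}a_\ell(t,j)\ge R.\tag{4}$$

An online decoder chooses $a(t,\cdot)$ using only the predictions seen by step $t$. Its *hindsight regret* $\mathrm{Regret}_\epsilon$ is its cost minus the minimum of (4).

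For the second benchmark, let $q$ be the law of the unconstrained output, and put

$$\mathrm{OPT}=\min\{\mathrm{KL}(r\|q):\mathbb E_rS\ge R\},\qquad \mathrm{Regret}(r)=\mathrm{KL}(r\|q)-\mathrm{OPT}.\tag{5}$$

Here $r$ is the law of the generated sequence. The minimiser $r^*$ is the KL projection.

### 4.1 Inference

**Algorithm 1: Quota decoding**

1. Let $\pi_\ell=p_\ell^{T-1}$ be the predictions of the first forward pass.
2. Find $(\bar a_\ell)$ minimising $\sum_\ell\mathrm{KL}(\bar a_\ell\|\pi_\ell)$ subject to $\sum_\ell\mathbb E_{\bar a_\ell}b_\ell\ge R$. Set the quotas $R_\ell=\mathbb E_{\bar a_\ell}b_\ell$.
3. Reveal each position at an independent uniform step. If $\ell$ is revealed at step $t$, sample it from the minimiser of $\mathrm{KL}(\nu\|p_\ell^t)$ subject to $\mathbb E_\nu b_\ell\ge R_\ell$.

Each minimiser is a logit bias $\lambda b_{\ell j}$ with $\lambda\in[0,\infty]$, found by a scalar search.

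The second decoder reveals one token per step, in uniformly random order. For it, we scale the scores to lie in $[0,1]$. For a masked position let $m_\ell(z)=\sum_jp_\ell(j\mid z)b_{\ell j}$. Define the *forecast* $F$ and the *reserve* $G$ by

$$F(z)=\sum_{\ell\text{ revealed}}b_{\ell,z_\ell}+\sum_{\ell\text{ masked}}m_\ell(z),\qquad G(z)=\sum_{\ell\text{ revealed}}b_{\ell,z_\ell}+\sum_{\ell\text{ masked}}\max_jb_{\ell j}-R.$$

A *step of strength* $\alpha\in[-\frac12,\frac12]$ samples the token from the probability distribution

$$p_\ell(j\mid z)\big(1+\alpha(b_{\ell j}-m_\ell(z))\big).\tag{6}$$

We call the step *guided* if $\alpha=\frac12$ and *unguided* if $\alpha=0$. A *greedy step* samples from $p_\ell(\cdot\mid z)$ conditioned on the tokens of highest score.

**Algorithm 2: Front-loaded decoding**

1. While $F(z)<R$, take a guided step if $G(z)\ge1$ and a greedy step otherwise.
2. Complete the sequence with unguided steps.

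Algorithm 2 has no tuning parameter. Its early tokens are strongly biased, and the model's own conditionals pass their effect on to the rest of the sequence. The output does not record which positions came first. After averaging over that choice, a strong bias on a few positions acts like a weak exponential tilt of the whole joint law.

### 4.2 Theoretical Analysis

We begin with the setting of (1).

**Assumption 3** (Temporal consistency; Tomasi et al., 2026). *We have $p_\ell^t(j)\propto p_\ell^{t+1}(j)e^{\epsilon_{tj\ell}}$. The $\epsilon_{tj\ell}$ are jointly Gaussian, with variance $\sigma^2$ and means of absolute value at most $\bar\mu$. Moreover, $\mathrm{Cov}(\epsilon_{tj\ell},\epsilon_{\tau jk})\le\rho$ for $(t,\ell)\ne(\tau,k)$.*

The normalisation and the joint Gaussianity are implicit in the original. We take $0\le\rho\le\sigma^2$ and write

$$D_0=\bar\mu T,\qquad D_1=\sqrt{\sigma^2T+\rho T^2},\qquad D=D_0+D_1.$$

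**Statement 1.** *Algorithm 1 has zero violation on every model. Under Assumption 3, $\mathbb E\,\mathrm{Regret}_\epsilon=O(LD^2)$, and each of the bounds*

$$\mathrm{Regret}_\epsilon\le96\,LD^2\log\frac{2e}\delta,\qquad \mathrm{Regret}_\epsilon\le4LD_0+8LD_1\sqrt{\log\frac{2VT}{\delta}}$$

*holds with probability at least $1-\delta$. The same is true for any number of jointly feasible constraints, with $b_{\ell j}$ and $R$ read as vectors.*

*Proof.* See Appendix A.1. ∎

The violation and the exponential term of (1) are both gone. The first bound is quadratic in the drift, and depends neither on $V$ nor on the scores. For all parameter values, the second bound is at most $4/T$ times the last two terms of (1).

Parts of the analysis of Tomasi et al. normalise $a$ separately at each step. Under that convention our proof gives the same bounds multiplied by $T$. The factor $1/T$ in the comparison is therefore a matter of normalisation, while the other gains are not.

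**Statement 2.** *There is an absolute $c>0$ with the following property. Let $L\ge1$, $T\ge2$, $\bar\mu\ge0$ and $0\le\rho\le\sigma^2$. For every online decoder whose allocation always satisfies the constraint in (4), there is an instance of Assumption 3 with $V=2$ on which*

$$\mathbb E\,\mathrm{Regret}_\epsilon\ge cL\min\{D^2,1\}.$$

*Proof.* See Appendix A.2. ∎

Thus the minimax hindsight regret is $\Theta(LD^2)$ for $D\le1$, and is at least linear in $L$ for larger $D$.

We now turn to (5). Predictions may depend strongly on the sampled tokens, and Assumption 3 is replaced by the following.

**Assumption 4.** *There are $K\ge1$ and $v>0$ such that:*

1. (Exactness) *$p_\ell(\cdot\mid z)$ is the conditional law of $x_\ell$ under $q$, given the revealed tokens of $z$.*
2. (Bounded influence) *Changing the symbol at position $k$, possibly to or from $\mathtt M$, changes $p_\ell(\cdot\mid z)$ by at most $I_{k\ell}$ in total variation. For every $k$, $\sum_{\ell\ne k}I_{k\ell}\le K$.*
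3. (Non-degeneracy) *Under every $p_\ell(\cdot\mid z)$, the score has variance at least $v$, and the tokens of highest score have total mass at least $v$.*

The constant $K$ need not be small. For example, bounded influence holds for independent blocks of length at most $K+1$, with arbitrary dependence inside each block. Write $\Delta=R-\mathbb E_qS$. If $\Delta\le0$, Algorithm 2 samples $q$ and is optimal.

**Statement 3.** *Under Assumption 4, for every feasible target with $\Delta>0$, the output law $r$ of Algorithm 2 has zero violation and satisfies*

$$\mathrm{KL}(r\|r^*)\le\mathrm{Regret}(r)\le C\Big(\frac{\Delta^4}{L^3}+L^{-1/8}\Big)\le C'\Big(\frac{\mathrm{OPT}^2}{L}+L^{-1/8}\Big).$$

*The constants depend only on $K$ and $v$.*

*Proof.* See Appendices A.3 and A.4. ∎

**Statement 4.** *There are absolute $c,C>0$ with the following property. Let $L$ be even and $C\le\Delta\le L/3$. Consider the models satisfying Assumption 4 with $V=3$, $K=1$ and $v=1/8$. Every single-pass decoder with zero violation on these models has $\mathrm{Regret}\ge c\Delta^4/L^3$ on one of them. This holds even if the decoder chooses its unmasking order adaptively.*

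*Proof.* See Appendix A.5. ∎

Together these results give a sharp threshold. The worst-case regret of single-pass decoding can tend to zero when $\Delta=o(L^{3/4})$, and cannot do so at order $L^{3/4}$. Below the threshold, Algorithm 2 samples the KL projection with vanishing total-variation error.

### 4.3 Extensions: Hard Constraints

To make every sample feasible, we replace line 2 of Algorithm 2 by a tracking phase. Let $n$ be the number of masked positions, let $d=R-F(z)$, and put $B=64K^2/v^2$.

> 2′. While $n\ge2B\max\{1,|d|\}$, take a step of strength $Bd/n$. Then complete the sequence with greedy steps.

**Statement 5.** *Under the hypotheses of Statement 3, the modified decoder satisfies $S\ge R$ with probability one, and*

$$\mathrm{Regret}\le C\big(\Delta^4/L^3+\log 2L\big).$$

*Conversely, let $L$ be large and even and let $L^{2/3}\le\Delta\le L/4$. Every single-pass decoder that always meets the target has worst-case regret $\Omega(\Delta^4/L^3+\log L)$ over the models with $K=1$ and $v=1/8$.*

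*Proof.* See Appendix A.6. ∎

## 5 A Worked Example

Take $\mathcal V=\{-1,0,1\}$ and let the score count the token $1$. Split the positions into independent pairs, and give pair $i$ the law

$$q_i(x,y)=\tfrac19\big(1+\tfrac12\omega_ixy\big),\qquad\omega_i\in\{-1,1\}.\tag{7}$$

All conditional probabilities lie in $[\frac16,\frac12]$, so Assumption 4 holds with $K=1$ and $v=1/8$. The mean score is $L/3$.

Suppose that every $\omega_i=1$ and $0<\Delta\le L/3$. Under $r^*$, which is an exponential tilt of $q$, the unordered pair $\{0,1\}$ is exactly twice as likely as $\{-1,1\}$. Now decode with a constant logit bias $\lambda b$, and put $w=e^\lambda$. Summing over the first token revealed gives

$$2\Pr\{-1,1\}-\Pr\{0,1\}=\frac{1}{2+w}\Big(\frac{2w}{5+w}-\frac{w}{2+w}\Big)=\frac{w(w-1)}{(2+w)^2(5+w)}.$$

By (3) and Pinsker's inequality for each pair, a feasible constant bias of order $\Delta/L$ has regret $\Omega(\Delta^2/L)$. At $\Delta=L^{2/3}$ this grows as $L^{1/3}$, whereas the regret of Algorithm 2 tends to zero.

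## 6 Discussion

The trade-off between violation and regret in (1) is not inherent in the problem. With fixed logits, the unavoidable loss is of second order in their drift. With logits that respond to the sample, the timing of the bias matters: concentrating it at the start reduces the regret from order $\mathrm{OPT}$ to order $\mathrm{OPT}^2/L$.

**Limitations.** The guarantees concern new decoders, and we have not evaluated them on trained networks. Statement 1 is shown to be tight only for $D\le1$. Statements 3 and 5 assume exact conditionals, one constraint and one token per step, and their constants grow exponentially with $K$. They control the law of the generated sequence, and do not control its joint law with the order in which it was written.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
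- R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
- S. Balseiro, H. Lu, V. Mirrokni. Dual mirror descent for online allocation problems. ICML, 2020.
- J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields*, 2007.
- X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. FOCS, 2021.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163, 2022.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- M. Dang, S. Ermon. Constrained decoding for diffusion language models via efficient inference over finite automata. arXiv:2607.07026, 2026.
- L. Goldstein, Y. Rinott. Multivariate normal approximations by Stein's method and size bias couplings. *J. Appl. Probab.*, 1996.
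- J. Jiang, X. Li, J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv preprint, 2020.
- C. McDonald, P. Bartlett. Internal guidance as a sampling method for tilted diffusion models. arXiv:2610.29086, 2026.
- A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
- H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.
- S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.
- Z. Tan, Y. Liang, Z. Luo, L. Shen, N. B. Shroff, Y. Liang. AdaDual: adaptive dual guidance for constrained discrete diffusion. arXiv:2612.00816, 2026.
- A. Thimmaiah, L. Marinov, J. Srinivasa, H. Vikalo, J. J. Li, M. Gligoric. Twist, don't tilt: trajectory-exact constrained decoding for masked diffusion models. arXiv:2609.35609, 2026.
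- F. Tomasi, D. Moor, A. Wang, M. Lalmas. Primal-dual guided decoding for constrained discrete diffusion. arXiv:2605.09749, 2026.

## A Additional Proofs

### A.1 Hindsight Regret Analysis

Write $\psi_\nu(f)=\log\mathbb E_\nu e^f-\mathbb E_\nu f$. Let $u$ be the uniform law on the $T$ steps, and put $\zeta_\ell(t,j)=\log(p_\ell^t(j)/\pi_\ell(j))$.

**Lemma 1.** *For every array of predictions, Algorithm 1 has $\mathrm{Regret}_\epsilon\le\sum_\ell\psi_{u\otimes\bar a_\ell}(\zeta_\ell)$.*

*Proof.* Let $Q=\sum_\ell\mathrm{KL}(\bar a_\ell\|\pi_\ell)$. The law $\bar a_\ell$ is a candidate in line 3, so the algorithm's cost is at most $Q-\sum_\ell\mathbb E_{u\otimes\bar a_\ell}\zeta_\ell$.

For any feasible $a$, apply (3) to the product of its token marginals, and then apply (2):

$$\mathrm{Cost}(a)\ge Q+\sum_\ell\big[\mathrm{KL}(a_\ell\|u\otimes\bar a_\ell)-\mathbb E_{a_\ell}\zeta_\ell\big]\ge Q-\sum_\ell\log\mathbb E_{u\otimes\bar a_\ell}e^{\zeta_\ell}.$$

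Subtracting proves the claim. The number of constraints played no role. ∎

**Lemma 2.** *If $\mathbb E_\nu e^{f^2/d^2}=e^A$, then $\psi_\nu(f)\le3d^2(1+A)$.*

*Proof.* Put $h^2=d^2(1+A)$. By Jensen's inequality, $\mathbb E e^{f^2/h^2}\le e$ and $|\mathbb Ef|\le h$. If $h\le1$, the inequality $e^y\le y+e^{y^2}$ gives $\psi_\nu(f)\le e^{h^2}-1\le2h^2$. If $h>1$, the inequality $f\le f^2/h^2+h^2/4$ gives $\psi_\nu(f)\le1+h^2/4+h\le3h^2$. ∎

**Proof of Statement 1.** Given the past, the expected score at position $\ell$ is at least $R_\ell$. Since $\sum_\ell R_\ell\ge R$, the violation is zero.

Fix $\ell$ and put $\xi(t,j)=\sum_{\tau=t}^{T-2}\epsilon_{\tau j\ell}$. Its mean is at most $D_0$ in absolute value, and its variance is at most $D_1^2$. Let $\tilde\xi(t,j)=\xi(t,j)-\mathbb E_{\pi_\ell}\xi(t,\cdot)$. Then

$$\zeta_\ell(t,j)=\tilde\xi(t,j)-\log\mathbb E_{\pi_\ell}e^{\tilde\xi(t,\cdot)}.$$

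By Jensen's inequality, the logarithm is non-negative and its average over $t$ is at most $\psi_{u\otimes\pi_\ell}(\tilde\xi)$. Therefore

$$\psi_{u\otimes\bar a_\ell}(\zeta_\ell)\le\psi_{u\otimes\bar a_\ell}(\tilde\xi)+\psi_{u\otimes\pi_\ell}(\tilde\xi).$$

A Gaussian $X$ with $\mathbb EX^2\le h^2$ satisfies $\mathbb Ee^{X^2/(4h^2)}\le\sqrt2e^{1/4}<2$. This applies to $\tilde\xi(t,j)$ with $h=2D$. Use Lemma 2 with $d=4D$ on all $2L$ terms. By concavity of the logarithm,

$$\mathrm{Regret}_\epsilon\le96LD^2(1+\log Z),$$

where $Z$ is the average of the $2L$ quantities $e^A$ and $\mathbb EZ\le2$. Jensen's inequality gives the bound in expectation, and Markov's inequality gives the first tail bound.

For the second tail bound, $|\zeta_\ell|\le2\max|\xi|$ implies $\psi_{u\otimes\bar a_\ell}(\zeta_\ell)\le4D_0+4\max|\xi-\mathbb E\xi|$. The average over $\ell$ of $\sum_{t,j}e^{(\xi-\mathbb E\xi)^2/(4D_1^2)}$ is at most $2VT/\delta$ with probability at least $1-\delta$. On that event, concavity bounds the average of $\max|\xi-\mathbb E\xi|$ by $2D_1\sqrt{\log(2VT/\delta)}$. If $D$ or $D_1$ is zero, the corresponding variables vanish and the bounds are immediate. ∎

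### A.2 Lower Bound on Hindsight Regret

**Proof of Statement 2.** Take tokens $0,1$ with $b_{\ell j}=j$, uniform initial predictions, and $R=3L/4$. Put $h=\lfloor T/2\rfloor$ and call the steps $t\ge h$ *early*. They form a fraction $\gamma\ge1/2$ of all steps.

At early steps, give both tokens the same fresh $\mathcal N(0,\sigma^2)$ increment, so that the predictions stay uniform. For $t<h$ set

$$\epsilon_{t1\ell}=-\epsilon_{t0\ell}=\bar\mu\omega_\ell+\sqrt\rho\,g_\ell+\sqrt{\sigma^2-\rho}\,g_{t\ell},$$

with independent standard Gaussians $g$ and independent uniform signs $\omega_\ell$. Every choice of signs satisfies Assumption 3, so it suffices to bound the regret averaged over the signs.

Fix $\ell$ and let $\bar p_j=T^{-1}\sum_tp_\ell^t(j)$. Define $a'_\ell(t,j)=w_jp_\ell^t(j)/T$, with $w_j$ chosen so that $a'_\ell$ has the same token marginal as the decoder's allocation $a_\ell$. Then $a'$ is feasible. With $d_\ell=\|a_\ell-a'_\ell\|_1$, Pinsker's inequality gives

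$$\mathrm{Regret}_\epsilon\ge\mathrm{Cost}(a)-\mathrm{Cost}(a')=\sum_\ell\mathrm{KL}(a_\ell\|a'_\ell)\ge\tfrac12\sum_\ell d_\ell^2.$$

Let $e_j$ be the early mass that $a_\ell$ puts on token $j$, and let $f_\ell=e_1-e_0$. The corresponding mass of $a'_\ell$ is $\gamma w_j/2$, and $\sum_jw_j\bar p_j=1$. Hence $|e_0+f_\ell\bar p_1-\gamma/2|\le d_\ell$. Since $(e_0,e_1)$ is independent of $\bar p_1$,

$$\mathbb Ed_\ell^2\ge\mathrm{Var}(\bar p_1)\,\mathbb Ef_\ell^2.$$

The expected score at position $\ell$ is

$$w_1\bar p_1=\bar p_1+(w_1-w_0)\bar p_0\bar p_1\le\bar p_1+|f_\ell|+d_\ell.$$

By symmetry $\mathbb E\bar p_1=1/2$, so feasibility forces $\sum_\ell\mathbb E(|f_\ell|+d_\ell)\ge L/4$. Consequently $\sum_\ell\mathbb E(f_\ell^2+d_\ell^2)\ge L/32$. Combining these inequalities gives $\mathbb E\,\mathrm{Regret}_\epsilon\ge L\,\mathrm{Var}(\bar p_1)/128$.

It remains to bound the variance. Let $y_t$ be the logit gap at step $t$, so that $\bar p_1-\frac12=\frac1{2T}\sum_{t<h}\tanh(y_t/2)$. Both $\tanh(y_t/2)$ and the centred variable $y_0-y_t$ are non-decreasing functions of the independent inputs. Harris's inequality gives

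$$\mathbb E[y_0\tanh(y_t/2)]\ge\mathbb E[y_t\tanh(y_t/2)]\ge0.$$

At least $T/6$ steps have $t<h/2$. For these, $\mathbb Ey_t^2\ge cD^2$ and $\mathbb Ey_t^4\le3(\mathbb Ey_t^2)^2$. By the Paley–Zygmund inequality, each contributes at least $c\min\{D^2,D\}$. Since $\mathbb Ey_0^2\le4D^2$, Cauchy–Schwarz yields $\mathrm{Var}(\bar p_1)\ge c\min\{D^2,1\}$. ∎

### A.3 The Effect of a Guided Prefix

We now work under Assumption 4, and constants may depend on $K$ and $v$. Put $K_1=K+1$, $c_1=v^2/(64K^2)$ and $q_\lambda\propto qe^{\lambda S}$. Let $z_i$ be the state after $i$ tokens have been revealed.

The forecast equals $\mathbb E_q[S\mid z]$ and is $K_1$-Lipschitz. A variable in $[0,1]$ has mean at least its variance, so $\max_jb_{\ell j}-m_\ell(z)\ge v$. Thus, with $n$ masked positions,

$$G(z)\ge vn-(R-F(z)).\tag{8}$$

**Lemma 3** (Forecast drift). *From a state $z$ with $n\ge1$ masked positions, a step of strength $\alpha$ changes $F$ by $\alpha\mathrm{Var}_q(S\mid z)/n$ in expectation. Moreover, $\mathrm{Var}_q(S\mid z)\ge2c_1n$.*

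*Proof.* By (6) and exactness, the expected change is $\frac\alpha n\sum_{\ell\text{ masked}}\mathrm{Cov}_q(b_{\ell,x_\ell},S\mid z)$. This proves the first claim.

For the second, complete $z$ with unguided steps. The forecast is then a martingale, and $\mathrm{Var}_q(S\mid z)$ is the sum of its expected squared increments.

Consider the step that leaves $k$ positions masked, and let $\ell$ be the position it reveals. Its increment is $b_{\ell,x_\ell}-m_\ell+\Xi$, where $|\Xi|\le\sum_{\ell'\text{ still masked}}I_{\ell\ell'}\le K$. The order is uniform, so $\mathbb E\Xi^2\le K^2k/(n-1)$, with $\Xi=0$ if $n=1$. The expected squared increment is at least $v/2-\mathbb E\Xi^2$. This is at least $v/4$ whenever $k\le v(n-1)/(4K^2)$, and there are at least $vn/(8K^2)$ such integers $k\ge0$. ∎

For $0\le s\le1/2$, let $r_s$ be the output law when the first $N_0\sim\mathrm{Bin}(L,s)$ steps are guided and the rest are unguided. In particular, $r_0=q$.

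**Lemma 4** (Concentration). *Let $\Phi$ be $a$-Lipschitz. If a fixed number of initial steps are guided and the rest are unguided, then*

$$\log\mathbb Ee^{\Phi(z_i)-\mathbb E\Phi(z_i)}\le Cia^2.$$

*Also, $\log\mathbb E_{r_s}e^{\Phi-\mathbb E_{r_s}\Phi}\le CLa^2$.*

*Proof.* Changing position $k$ changes the kernel (6) by at most $2I_{k\ell}$ in total variation.

Consider two runs with a common past, which next reveal tokens at positions $k$ and $k'$ respectively. Put $\mathcal B=\{k,k'\}$, allowing $k=k'$. Couple their remaining orders by exchanging $k$ and $k'$. At every position outside $\mathcal B$, couple the tokens maximally. Given the order, the probability $d_\ell$ of disagreement at $\ell\notin\mathcal B$ satisfies

$$d_\ell\le\sum_{\ell'\in\mathcal B}2I_{\ell'\ell}+\sum_{\ell'\notin\mathcal B\text{ revealed before }\ell}2I_{\ell'\ell}d_{\ell'}.$$

Expand this recursion over paths starting in $\mathcal B$. A path through $m$ further positions contributes only if they are revealed in that order, which has probability $1/m!$. At any later step, the expected Hamming distance is therefore at most $2\sum_{m\ge0}(2K)^m/m!=2e^{2K}$.

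Each increment of the Doob martingale of $\Phi(z_i)$ thus has range at most $2ae^{2K}$. Hoeffding's lemma gives the first claim.

The same coupling shows that increasing $N_0$ by one changes $\mathbb E[\Phi(z_L)\mid N_0]$ by at most $2ae^{2K}$. Expose the $L$ independent bits that sum to $N_0$, and then the $L$ decoding steps. Hoeffding's lemma gives the second claim. ∎

The next lemma is the source of the quartic rate.

**Lemma 5** (A guided prefix acts as a tilt). *The function $H=\log(r_s/q_{s/2})$ is $Cs^2$-Lipschitz, and $\mathbb E_{r_s}H\le Cs^4L$.*

*Proof.* Generate the order from independent uniform times $U_\ell\in[0,1]$, and guide the positions with $U_\ell\le s$. By exactness, the chain rule for $q$ holds in every order. Hence

$$\frac{r_s(x)}{q(x)}=\mathbb E_UW,\qquad W=\prod_{\ell:U_\ell\le s}w_\ell,\qquad w_\ell=1+\tfrac12(b_{\ell,x_\ell}-m_\ell)\in[\tfrac12,\tfrac32],$$

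where $m_\ell$ is evaluated on the tokens of $x$ revealed before $\ell$.

Fix $k$, and let $W^{-k}$ be the value of $W$ when $U_k$ is set to $1$. It depends on neither $x_k$ nor $U_k$. If $U_k>s$, then $W=W^{-k}$. If $U_k\le s$, revealing position $k$ changes every other $\log w_\ell$ by at most $I_{k\ell}$, so

$$W=W^{-k}w_ke^{\Xi},\qquad|\Xi|\le\sum_{\ell\ne k}I_{k\ell}\mathbf 1\{U_\ell\le s\}\le K.\tag{9}$$

Let $\mathbb P^*$ be the law of the times reweighted by $W^{-k}/\mathbb EW^{-k}$. Under it, $U_k$ is still uniform and independent of the other times. Apply (9) to a position $\ell\ne k$, with $U_k=1$. It shows that varying $U_\ell$ changes $W^{-k}$ by a factor of at most $3e^{2K}$. Therefore $\mathbb P^*(U_\ell\le s)\le3e^{2K}s$, and so $\mathbb E^*[|e^\Xi-1|;\,U_k\le s]\le Cs^2$. It follows that

$$\frac{\mathbb EW}{\mathbb EW^{-k}}=1+\frac s2b_{k,x_k}-\frac12\mathbb E^*[m_k;\,U_k\le s]+O(s^2).$$

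The expectation involving $m_k$ lies in $[0,s]$ and does not depend on $x_k$. The left side is at least $1-s\ge1/2$. Taking logarithms shows that $\log\mathbb EW-\frac s2b_{k,x_k}$ varies by $O(s^2)$ with $x_k$, which is the Lipschitz claim.

Finally, $\mathbb E_{r_s}e^{-H}=1$, so Lemma 4 gives $0\le-\mathbb E_{r_s}H+Cs^4L$. ∎

### A.4 Regret against the KL Projection

**Proof of Statement 3.** The first inequality is (3). For every $\lambda\ge0$, (2) gives $\mathrm{OPT}\ge\lambda R-\log\mathbb E_qe^{\lambda S}$. Lemma 4 with $s=0$ then gives $\mathrm{OPT}\ge c\Delta^2/L$, which proves the last inequality. The same dual bound gives

$$\mathrm{Regret}(r)\le\mathrm{KL}(r\|q_\lambda)+\lambda(\mathbb E_rS-R).\tag{10}$$

*Step 1: feasibility.* Let $N$ be the first $i$ with $F(z_i)\ge R$. A guided step lowers $G$ by at most one, and a greedy step leaves it unchanged. Hence $G\ge0$ throughout line 1. A complete sequence has $F=R+G$, so $N\le L$. By exactness,

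$$\mathbb E_rS=\mathbb EF(z_N)\in[R,R+K_1].\tag{11}$$

Since $v\le1/4$, every step has likelihood ratio at most $1/v$ relative to the model. Thus $r\le v^{-L}q$, and the regret is at most $L\log(1/v)$. We may therefore assume $\Delta\le c_0L$ and $L\ge L_0$, for constants chosen below.

*Step 2: locating the stopping time.* Let $\phi(i)=\mathbb EF(z_i)$ for the process in which every step is guided. By Lemma 3, the increments of $\phi$ lie in $[c_1,K_1]$. Let $i^*\le\Delta/c_1+1$ be the first index with $\phi(i^*)\ge R$. For a large constant $A$, set

$$J=\Big\lceil A\sqrt{(\Delta+\log L)\log L}\Big\rceil,\qquad s=\frac{(i^*-2J)_+}{L}\le\frac{\Delta}{c_1L},\qquad\lambda=\frac s2.$$

Choose $c_0$ and $L_0$ so that $i^*+J+\Delta+1\le vL$. By (8), no greedy step occurs among the first $i^*+J$ steps.

Draw $N_0\sim\mathrm{Bin}(L,s)$ independently of the decoder, and define

$$\mathcal E=\big\{N_0\le N\le\min\{N_0+4J,\;i^*+J\}\big\}.$$

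For large $A$, Bernstein's inequality and Lemma 4 show that the following hold together with probability at least $1-L^{-2}$:

- $|N_0-sL|\le J$;
- in the always-guided process, $|F(z_i)-\phi(i)|\le c_1(J-1)$ for all $i\le i^*+J$.

The second condition gives $i^*-J<N\le i^*+J$. If $s>0$, the first gives $i^*-3J\le N_0\le i^*-J$. If $s=0$, then $N_0=0$ and $N\le3J$. In both cases $\mathcal E$ holds, so $\varepsilon:=\Pr(\mathcal E^c)\le L^{-2}$.

*Step 3: removing the stopping time.* Fix an output $x$ and reveal it in uniformly random order, setting $N=L$ if the forecast never reaches $R$. Let $w_i$ be the likelihood ratio of a guided step at time $i$, and let $W_i=w_1\cdots w_i$. Then

$$\Pr(\text{output}=x,\ \mathcal E)=q(x)\,\mathbb E[W_N\mathbf 1_{\mathcal E}],\qquad r_s(x)=q(x)\,\mathbb EW_{N_0}.$$

Given the first $i-1$ positions, the mean of $w_i$ is

$$\gamma_i=1+\frac{S(x)-F(z_{i-1})}{2(L-i+1)}\ge\frac12.$$

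On $\mathcal E$, for $N_0<i\le N$, we have $F(z_{i-1})\ge R-4K_1J$ and $L-i+1\ge L/2$. Hence

$$\prod_{N_0<i\le N}\gamma_i\le e^{Y(x)},\qquad Y(x)=\frac{4J}{L}\big(|S(x)-R|+4K_1J\big).$$

Given $N_0$, the products $\prod_{N_0<i\le k}w_i/\gamma_i$ form a non-negative martingale in $k$, equal to one at $k=N_0$. Optional stopping at $\max\{N,N_0\}$ yields

$$\Pr(\text{output}=x,\ \mathcal E)\le e^{Y(x)}r_s(x).\tag{12}$$

*Step 4: bounding the divergence.* We have $\mathbb E_{r_s}S=\mathbb E\phi(N_0)=R+O(J)$. By Lemma 4, $\mathbb E_{r_s}|S-R|\le C(\sqrt L+J)$. By Lemma 5, the function $2Y+H$ is $C(J/L+s^2)$-Lipschitz.

Let $\mu$ be the output law conditional on $\mathcal E$. Jensen's inequality, (12), and Lemmas 4 and 5 give

$$\mathrm{KL}(\mu\|q_\lambda)\le\log\sum_x\frac{\mu(x)^2}{q_\lambda(x)}\le\log\frac{\mathbb E_{r_s}e^{2Y+H}}{(1-\varepsilon)^2}\le C\Big(s^4L+\frac J{\sqrt L}+\frac{J^2}L\Big).\tag{13}$$

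If $\varepsilon>0$, the output law conditional on $\mathcal E^c$ is at most $\varepsilon^{-1}v^{-L}e^{\lambda L}q_\lambda$. By convexity,

$$\mathrm{KL}(r\|q_\lambda)\le\mathrm{KL}(\mu\|q_\lambda)+\varepsilon\big(CL+\log(1/\varepsilon)\big)\le\mathrm{KL}(\mu\|q_\lambda)+C/L.\tag{14}$$

By (11), the last term of (10) is at most $C\Delta/L\le CJ^2/L$. Altogether,

$$\mathrm{Regret}(r)\le C\big(\Delta^4/L^3+J/\sqrt L+J^2/L\big).$$

The last two terms are $O(L^{-1/8})$ if $\Delta\le L^{0.74}$, and $O(\Delta^4/L^3)$ otherwise. ∎

### A.5 Lower Bound for Single-Pass Decoders

**Proof of Statement 4.** Use the models (7) with $R=L/3+\Delta$, and let $r_\omega$ be the decoder's output law. Suppose that $\omega$ and $\omega'$ differ only at pair $i$, and run the decoder on both with the same random seed.

The two models return identical predictions as long as pair $i$ contains only masks and zeros. Once it contains any other token, it cannot end as $(0,0)$. Writing $A_i$ for the event that it does end as $(0,0)$, we obtain

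$$r_\omega(A_i)=r_{\omega'}(A_i).\tag{15}$$

Under the tilt $q_\lambda$, the event $A_i$ has probability $1/Z_{\omega_i}(\lambda)$, where

$$Z_\pm(\lambda)=(2+e^\lambda)^2\pm\tfrac12(e^\lambda-1)^2.$$

The tilted mean score of a pair is $h_\pm=Z'_\pm/Z_\pm$. It equals $2/3$ at zero and exceeds $4/3$ at some absolute constant $\Lambda$. Its derivative is the tilted variance, which lies in $[c,1]$ on $[0,\Lambda]$. The projection $r^*_\omega$ is therefore the tilt with a parameter $\lambda_\omega\in[2\Delta/L,\Lambda]$.

We have $|h_+(\lambda)-h_-(\lambda)|\le\lambda$, and the total mean score has slope at least $cL$. Hence $|\lambda_\omega-\lambda_{\omega'}|\le C\lambda_\omega/L$. On $[0,\Lambda]$, the functions $1/Z_\pm$ are Lipschitz and differ by at least $c\lambda^2$. Once $\Delta$ exceeds an absolute constant, it follows that

$$|r^*_\omega(A_i)-r^*_{\omega'}(A_i)|\ge c\lambda_\omega^2-C\lambda_\omega/L\ge c'\Delta^2/L^2.\tag{16}$$

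The law $r^*_\omega$ is a product over pairs. By (3), superadditivity of KL divergence relative to a product, and Pinsker's inequality,

$$\mathrm{Regret}(r_\omega)\ge2\sum_i\big(r_\omega(A_i)-r_\omega^*(A_i)\big)^2.$$

Average over uniform $\omega$. By (15) and (16), each of the $L/2$ terms has mean at least $c\Delta^4/L^4$. ∎

### A.6 Bounds under Hard Constraints

**Proof of Statement 5.** *Feasibility.* At time $N$ we have $G\ge0$ and $|d|\le K_1$. Note that $B=1/c_1\ge1/v$. Before each tracking step, (8) gives $G\ge vn-|d|\ge vn/2\ge1$. The reserve therefore never becomes negative, and $S\ge R$.

*Cost of tracking.* Let $\Phi=d^2/(n+1)$. By Lemma 3, a tracking step satisfies $\mathbb Ed_{\rm new}^2\le(1-4/n)d^2+K_1^2$. Hence

$$\mathbb E\Phi_{\rm new}-\Phi\le-d^2/n^2+K_1^2/n.$$

Summing until tracking stops, from any possible state at time $N$, gives

$$\mathbb E\sum d^2/n^2+\mathbb E\Phi_{\rm end}\le C\log2L.\tag{17}$$

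The KL divergence of a tracking step from an unguided step is at most its $\chi^2$ divergence, which is at most $B^2d^2/n^2$. When tracking stops, $n<2B\max\{1,|d|\}$, so $n+|d|\le C(1+\Phi_{\rm end})$. The greedy completion costs at most $n\log(1/v)$ and overshoots $R$ by at most $n+|d|$.

By (17), the expected overshoot is at most $C\log2L$. The same bound holds for the KL divergence of the whole continuation from the unguided continuation.

*Regret.* The output law is still at most $v^{-L}q$, so we may again assume $\Delta\le c_0L$ and $L\ge L_0$. The event $\mathcal E$ is determined by $N_0$ and the run up to time $N$, where the two decoders agree. Let $\hat\mu$ be the modified output law conditional on $\mathcal E$. Data processing gives $\mathrm{KL}(\hat\mu\|\mu)\le C\log2L$, and (2) gives

$$\mathrm{KL}(\hat\mu\|q_\lambda)\le2\,\mathrm{KL}(\hat\mu\|\mu)+\log\sum_x\frac{\mu(x)^2}{q_\lambda(x)}.$$

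Combining this with (13), the argument for (14), and (10) proves the upper bound.

*Lower bound.* Statement 4 supplies the quartic term. The logarithm is the familiar large-deviation prefactor (Bahadur and Ranga Rao, 1960), which we bound directly.

Take independent fair bits and let $S$ count the ones. Then $r^*=q_\lambda$ with $\lambda\asymp\Delta/L$, and every value of $S$ has $q_\lambda$-probability at most $C/\sqrt L$. Hence

$$q(S\ge R)=e^{-\mathrm{OPT}}\,\mathbb E_{q_\lambda}\big[e^{-\lambda(S-R)};\,S\ge R\big]\le\frac{Ce^{-\mathrm{OPT}}}{\lambda\sqrt L}.$$

Every law supported on $\{S\ge R\}$ has divergence at least $-\log q(S\ge R)$ from $q$. Its regret is therefore at least $\log(\Delta/\sqrt L)-C\ge\frac16\log L-C$. Taking the worse of the two instances completes the proof. ∎
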